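# Unbiased Observers for Optical-Flow Visual–Inertial Odometry and the Noise Threshold for Their Existence

Claude

*Autonomous unpublished manuscript*

## Abstract

Riccati observers driven by optical-flow constraints converge globally on exact data, but flow noise makes them underestimate speed. This paper shows when that bias can be removed exactly. For bounded, persistently exciting motion and known viewing directions, we construct a nine-state observer whose mean velocity and gravity errors vanish exponentially under martingale noise of unknown covariance in all sensors. Its mean-square error is bounded at any flow-noise level, provided the gain and the gyroscope noise are small enough.

A restriction on the gyroscope is unavoidable. Consider Gaussian noise with gyroscope, accelerometer and flow intensities $\gamma,q,r$, with $r$ large, and a sufficiently broad class of motions. The threshold for the existence of any estimator with uniformly vanishing bias and bounded mean-square error is, up to constant factors,
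$$\gamma_c=\min\{r^{-7/5},\ \max\{r^{-2},\,q^{-1/2}r^{-3/2}\}\}.$$

The construction extends to state-affine systems with implicit outputs that are observable on a compact set of inputs. There it also approaches the linearized variance bound at small noise, whenever that bound is continuous.

## 1. Introduction

Filters and smoothers for visual–inertial odometry (VIO), such as [1, 2], need a good initial estimate. Nonlinear observers avoid this by writing the visual information as linear constraints whose coefficients are measured [3–6]. In particular, Bouazza, Berkane and Hamel [6] feed depth-free optical-flow constraints to a Riccati observer. They prove global exponential convergence of velocity and gravity under persistent excitation.

Noise in the coefficients biases this observer. In the simulations of [6], the estimated speed is 78% of the true speed at nominal noise and 31% at four times that noise. At nominal noise, going from 4 to 20 features lowers the ratio from 87% to 56%. Finding weightings that mitigate the effect is left open there.

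The same effect is classical in pseudolinear bearings-only tracking [7]. Remedies include bias compensation and instrumental variables [8], and renormalization and moment correction in vision [9, 10]. They reduce the bias, or remove it as the number of measurements grows. We know of no earlier VIO observer that converges globally and is unbiased at a fixed noise level with a fixed number of features.

Our approach is to make the whole observer, including its gain, affine in each new measurement. The contributions are:

1. A nine-state observer with no steady-state bias, for bounded motions satisfying the excitation condition of [6]. The features may change arbitrarily (Theorem 1).
2. For Gaussian noise and large flow-noise intensity, the threshold beyond which no estimator can remove the bias with bounded error, determined up to constants (Theorem 2).
3. At small noise, with the gyroscope no noisier than the other sensors, optimality of the observer's velocity error up to constants. Estimators that ignore the sign of each flow sample, including per-feature weightings of the constraints, cannot match it at high frame rates (Theorem 3).
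4. An unbiased and nearly efficient observer for state-affine systems observable on a compact set of inputs (Theorem 4).

The lower bounds in items 2 and 3 require at least three viewing directions and a sufficiently broad class of motions.

Several ingredients are known. The skew-symmetric coupling of an error with a filtered residual comes from adaptive control [11]. Gradient temporal-difference learning uses it to avoid squaring a noisy sample [12], and linear recursions with independent noise are known to have exact means [13]. Positivity of depth is a classical motion cue [14]. We also use iterated Itô integrals [15], bilinear approximation [16], splitting of Gaussian data [17], and standard two-point and mixture bounds [18]. Theorem 2 resembles the uncertainty threshold of stochastic control [19], but it concerns all estimators.

**Notation.** We write $u^\times w=u\times w$ and $\pi_b=I-bb^\top$, and $e_1,e_2,e_3$ is the standard basis. Units are fixed. The letters $c,C$ denote positive constants that may change between occurrences. In Theorems 1–3 they depend only on gravity and the five constants of Assumption 1. A square-integrable martingale $M$ has *intensity at most* $\sigma$ if $\operatorname{tr}d\langle M\rangle\le\sigma\,dt$, with matrices treated as vectors. Stochastic integrals are Itô integrals, with left limits at jumps.

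## 2. VIO problem formulation

### 2.1 Motion and optical-flow constraints

The attitude $R$, position $p$ and velocity $v$ satisfy
$$\dot R=R\omega^\times,\qquad \dot p=v,\qquad \dot v=g+Ra,\qquad g=g_0e_3 .$$
We estimate $v_B=R^\top v$, $g_B=R^\top g$ and the displacement $p_B=R^\top(p-p(0))$. The first two obey
$$\dot v_B=-\omega^\times v_B+g_B+a,\qquad \dot g_B=-\omega^\times g_B. \tag{1}$$

Flow is evaluated along $n\ge1$ known unit directions $b_i(t)$. With $\rho_i(t)$ the unknown inverse range along $b_i$, the flow is
$$f_i=-\rho_i\pi_{b_i}v_B-\omega^\times b_i .$$
As in [6], the vector
$$\nu_i:=b_i\times f_i+\pi_{b_i}\omega=\rho_i\,v_B\times b_i$$
gives the constraint $\nu_i^\top v_B=0$. Put $N:=n^{-1}\sum_iR\nu_i\nu_i^\top R^\top$.

**Assumption 1.** The motion and scene are deterministic, $\omega$ is locally bounded, and $b_i,\rho_i$ are measurable. For all $t\ge0$,
$$|v|\le\bar v,\qquad|\dot v|\le\bar a,\qquad0\le\rho_i\le\bar\rho,\qquad \frac1\delta\int_t^{t+\delta}N\,ds\succeq\mu I. \tag{2}$$

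Let $\mathcal C$ be the class of such motions and scenes. No feature needs to be tracked over time.

We average the constraints before using them. Define
$$F:=\frac1n\sum_ib_i\nu_i^\top,\qquad\bar F:=RFR^\top .$$
Then $\bar F\xi=G(\xi\times v)$, where $G=n^{-1}\sum_i\rho_iRb_ib_i^\top R^\top$. Since $\rho_i^2\le\bar\rho\rho_i$, for every $\xi\in\mathbb R^3$,
$$\bar Fv=0,\qquad\|\bar F\|\le C,\qquad(\xi\times v)^\top\bar F\xi\ge\xi^\top N\xi/\bar\rho. \tag{3}$$
Thus positivity of depth prevents the average from cancelling the excitation.

### 2.2 Measurement noise

The sensors deliver
$$d\Omega=\omega\,dt+dM_\omega,\qquad dA=a\,dt+dM_a,\qquad dZ_i=f_i\,dt+dM_i .$$

**Assumption 2.** The errors are square-integrable martingales in a common filtration. The intensities of $M_\omega$, $M_a$ and $n^{-1}\sum_i\int b_i(b_i\times dM_i)^\top$ are at most $\gamma$, $q$ and $r$, respectively.

The errors may be non-Gaussian, anisotropic and correlated across sensors. Uncorrelated flow errors of intensity $\sigma$ give $r=\sigma/n$.

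The measured version of $F$ is
$$dY:=\frac1n\sum_ib_i(b_i\times dZ_i+\pi_{b_i}d\Omega)^\top=F\,dt+dM_F .$$
The martingale $M_F$ has intensity at most $2r'$, where $r':=r+\gamma$.

## 3. Observer design

A least-squares correction contains $\nu_i\nu_i^\top\hat v$, so it squares the noise. We instead store the residual in a state $y\in\mathbb R^3$ and multiply it by later measurements. For $k\in(0,1]$ and $\kappa=c_0k$, with $c_0$ fixed in Proposition 1, the observer is
$$
\begin{aligned}
d\hat v&=-d\Omega^\times\hat v+\hat g\,dt+dA-k\,dY^\top y,\\
d\hat g&=-d\Omega^\times\hat g-\kappa k\,dY^\top y,\\
dy&=-d\Omega^\times y-y\,dt+dY\hat v,\qquad y(0)=0.
\end{aligned} \tag{4}
$$
Here $\hat v,\hat g$ estimate $v_B,g_B$ and start from arbitrary deterministic values. The vector $\hat g/g_0$ estimates the reduced attitude $R^\top e_3$. Displacement is obtained from
$$d\hat p=-d\Omega^\times\hat p+\hat v\,dt,\qquad\hat p(0)=0.$$

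No noise covariance appears in (4). For sampled sensors with conditionally centered errors, the forward Euler version is affine in the current sample. Its mean therefore equals the noise-free Euler recursion.

## 4. Closed-loop analysis

### 4.1 Error dynamics

Define $X=(x,\eta,\zeta)$ by
$$x=R(\hat v-v_B),\qquad\eta=R(\hat g-g_B)/\kappa-x,\qquad\zeta=\sqrt k\,Ry .$$
Using $\bar Fv=0$, we obtain the exact equations
$$
\begin{aligned}
dx&=\big(\kappa(x+\eta)-\sqrt k\,\bar F^\top\zeta\big)dt+d\mathcal N_x,\\
d\eta&=-\kappa(x+\eta)\,dt+d\mathcal N_\eta,\\
d\zeta&=(-\zeta+\sqrt k\,\bar Fx)\,dt+d\mathcal N_\zeta .
\end{aligned} \tag{5}
$$
With $d\bar M_\omega=R\,dM_\omega$, $d\bar M_a=R\,dM_a$ and $d\bar M_F=R\,dM_FR^\top$, the noise terms are
$$
\begin{aligned}
d\mathcal N_x&=d\bar M_a-d\bar M_\omega^\times(v+x)-\sqrt k\,d\bar M_F^\top\zeta,\\
d\mathcal N_\eta&=-d\bar M_a-d\bar M_\omega^\times(g/\kappa+\eta-v),\\
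d\mathcal N_\zeta&=-d\bar M_\omega^\times\zeta+\sqrt k\,d\bar M_F(v+x).
\end{aligned} \tag{6}
$$
Let $\Phi(t,s)$ be the transition matrix of the drift in (5), and let $\Phi_\zeta$ denote its last three columns.

**Proposition 1.** *Under Assumption 1 there is $c_0>0$ such that, for all $k\in(0,1]$ and $t\ge s$, with $\alpha=\kappa/2$,*
$$\|\Phi(t,s)\|\le Ce^{-\alpha(t-s)},\qquad\|\Phi_\zeta(t,s)\|\le e^{-(t-s)}+C\sqrt k\,e^{-\alpha(t-s)}. \tag{7}$$

*Proof.* First consider the subsystem
$$\dot x=-\sqrt k\bar F^\top\zeta,\qquad\dot\zeta=-\zeta+\sqrt k\bar Fx .$$
The function $V=|x|^2+|\zeta|^2$ satisfies $\dot V=-2|\zeta|^2$. On $J=[t,t+3\delta]$, put $D^2=\int_J|\zeta|^2$ and $\xi=x(t)$. Then $|x-\xi|\le C\sqrt kD$ on $J$.

Let $\varphi$ be the trapezoidal function that vanishes at the ends of $J$ and equals one on its middle third. Put $\psi=\varphi\,\xi\times v$. By (2), (3) and integration by parts,
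$$c\sqrt k|\xi|^2-Ck|\xi|D\le\sqrt k\int_J\psi^\top\bar Fx=\int_J(\psi-\dot\psi)^\top\zeta\le C|\xi|D .$$
Hence $\sqrt k|\xi|\le CD$. The equation for $\zeta$ now gives $|\zeta(s)-e^{-(s-t)}\zeta(t)|\le CD$ on $J$, and taking $L^2(J)$ norms gives $|\zeta(t)|\le CD$. Therefore
$$V(t+3\delta)=V(t)-2D^2\le(1-ck)V(t).$$
The subsystem thus has transition norm at most $C_1e^{-c_1k(t-s)}$, with $c_1\le1\le C_1$ independent of $k$.

Set $c_0=c_1/(12C_1)$. For a noise-free solution of (5), let $S$ be the maximum of $e^{\alpha(t-s)}|(x,\zeta)(t)|$ on a bounded interval starting at $s$. The second equation gives $e^{\alpha(t-s)}|\eta(t)|\le|\eta(s)|+2S$. Treating $\kappa(x+\eta)$ as an input to the subsystem,
$$S\le C_1|X(s)|+\frac{C_1\kappa}{c_1k-\alpha}\big(|\eta(s)|+3S\big)\le(C_1+1)|X(s)|+\frac S2 .$$
This proves the first bound.

For the second, subtract $(0,0,e^{-(t-s)}\zeta_0)$ from the solution starting at $(0,0,\zeta_0)$. The remainder starts at zero and has an input of norm at most $C\sqrt ke^{-(t-s)}|\zeta_0|$. Apply the first bound to it. ∎

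### 4.2 Unbiasedness and mean-square stability

Put
$$E_0^2=|\hat v(0)-v_B(0)|^2+k^{-2}|\hat g(0)-g_B(0)|^2,\qquad B_k=\frac qk+\frac\gamma{k^3}+kr(1+r).$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $k\in(0,1]$.*

*(a) At all noise intensities,*
$$|\mathbb E\hat v-v_B|+k^{-1}|\mathbb E\hat g-g_B|\le Ce^{-ckt}E_0,\qquad|\mathbb E\hat p-p_B|\le CE_0/k .$$
*In particular, if $E_0=0$, all three estimates are exactly unbiased at every time.*

*(b) If $\gamma/k+kr(1+r)\le c$, then*
$$\mathbb E|\hat v-v_B|^2+k^{-2}\,\mathbb E|\hat g-g_B|^2\le C\big(e^{-ckt}E_0^2+B_k\big).$$
*Such a gain exists whenever $\gamma(1+r)^2\le c^2/4$.*

*(c) If, in addition, $E_0=0$ and $\gamma t\le1$, then $\mathbb E|\hat p-p_B|^2\le C(B_kt/k+\gamma t^3)$.*

*Proof.* The equations are linear, so their solutions have locally bounded second moments. Thus $\mathcal N$ is a martingale and
$$X(t)=\Phi(t,0)X(0)+\int_0^t\Phi(t,s)\,d\mathcal N(s). \tag{8}$$
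The displacement error $x_p=R(\hat p-p_B)$ satisfies
$$dx_p=x\,dt-d\bar M_\omega^\times\big(p-p(0)+x_p\big). \tag{9}$$
Since $\Phi$ is deterministic, taking expectations in (8) and (9) proves (a).

For (b), let $m=\mathbb E|X|^2$ and $m_\zeta=\mathbb E|\zeta|^2$. By (6), the expected intensities of $(\mathcal N_x,\mathcal N_\eta)$ and $\mathcal N_\zeta$ are at most
$$n_1=C(q+\gamma/k^2+\gamma m+kr'm_\zeta),\qquad n_2=C\big(\gamma m+kr'(1+m)\big). \tag{10}$$
Put $H(t)=B_k+E_0^2e^{-\alpha t}$. The case $H\equiv0$ is trivial. Otherwise, let $K$ be the supremum of $m/H$ on a bounded interval $[0,T]$. Note that $H(s)\le e^{\alpha(t-s)}H(t)$ for $s\le t$.

Solving the last equation of (5), and using $\gamma\le k$, gives
$$m_\zeta\le Ckr'+Ck(1+r')KH. \tag{11}$$
By (7), (8) and the Itô isometry,
$$m(t)\le Ce^{-2\alpha t}E_0^2+C\int_0^t\Big[e^{-2\alpha(t-s)}(n_1+kn_2)+e^{-2(t-s)}n_2\Big]ds .$$
Insert (10) and (11), and use $r'(1+r')\le3r(1+r)+2\gamma$. This yields
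$$K\le C+C\big(\gamma/k+kr(1+r)\big)K .$$
For $c$ small, $K\le C$ independently of $T$, which proves the bound. The gain $k=c/(2(1+r)^2)$ proves the existence claim.

For (c), we have $m\le CB_k$. Then (10) and (11) give $n_1\le CkB_k$ and $n_2\le CB_k$. By (7), the time integrals of $\|\Phi\|$ and $\|\Phi_\zeta\|$ are at most $C/k$ and $C/\sqrt k$. Integrating (8) and exchanging the integrals gives
$$\mathbb E\Big|\int_0^tx\,ds\Big|^2\le CB_kt/k .$$
Now apply the isometry and Gronwall's inequality to (9), using $|p-p(0)|\le\bar vt$. ∎

### 4.3 Flow errors with short memory

Successive flow samples may share an image, and their errors are then correlated. Separating the two uses of $dY$ in time handles this case. Let $\chi_j(t)=4$ when $\lfloor t/h\rfloor\equiv j\pmod4$, and let $\chi_j(t)=0$ otherwise.

**Proposition 2.** *Let Assumption 1 hold, with $\bar F$ Lipschitz, and let the inertial errors satisfy Assumption 2. Suppose that the flow errors contribute $\Delta(t)\,dt$ to $dY$, where $\Delta$ is bounded, centered and independent of the inertial errors. Suppose also that, for every $t$, its values up to $t$ are independent of those from $t+h$ onward.*

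*In (4), take $k=1$, and replace $dY$ by $\chi_2dY$ in the first two equations and by $\chi_0dY$ in the third. For sufficiently small $h$, the mean velocity and gravity errors vanish exponentially. Their mean squares are bounded if $\gamma$ and $\sup\|\Delta\|$ are also sufficiently small.*

*Proof.* On intervals of fixed length, $(\chi_j-1)\bar F$ has a primitive of size $O(h)$. Integration by parts in the variation-of-constants formula shows that the noise-free transition matrix over a fixed horizon changes by $O(h)$. Hence the exponential stability in Proposition 1 persists.

Conditionally on $\Delta$, the mean estimate solves the observer equations with exact inertial data and coefficient $F+\Delta$. While $\chi_0\ne0$, the current $\Delta$ acts only on $y$. While $\chi_2\ne0$, it acts only on $(\hat v,\hat g)$. The transition over each such interval is therefore affine in $\Delta$. It is also independent of the incoming state, because the intervals are $h$ apart. So the mean follows the noise-free observer.

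Finally, a small bounded $\Delta$ preserves uniform exponential stability and adds a bounded input. Conditioning on $\Delta$ and using (8) on a bounded interval gives $\sup m\le C'+C'\gamma\sup m$, with $C'$ independent of the interval. This bounds $m$ for small $\gamma$. ∎

## 5. Limits of bias removal

In this section the errors are independent Brownian motions with known covariances $(\gamma/3)I$, $(q/3)I$ and $(nr/2)\pi_{b_i}$. These satisfy Assumption 2. An estimator at time $t$ is any measurable function of the data up to $t$.

We assume $n\ge3$ and
$$\mu\le\bar\rho^2w_0^2/1125,\qquad w_0:=\min\{\bar v/32,\ \bar a\delta/15\}. \tag{12}$$
This makes $\mathcal C$ broad enough to contain the test motions used below. Take $b_i=e_{1+(i\bmod3)}$ and
$$w(t)=w_0\big(\cos(2\pi t/\delta),\ \cos(4\pi t/\delta),\ 0\big)^\top .$$
Then, whatever the attitude, a motion belongs to $\mathcal C$ if
$$\rho_i\in[\bar\rho/5,\bar\rho],\qquad|v-w|\le30w_0,\qquad|\dot v-\dot w|\le w_0/(4\delta). \tag{13}$$

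Indeed, $n^{-1}\sum_ib_ib_i^\top\succeq I/5$, so $\xi^\top N\xi\ge\bar\rho^2|\xi\times v|^2/125$. On a window of length $\delta$, $w$ has mean zero and $v-w$ is within $w_0/4$ of a constant. For unit $\xi$, the root mean square of $\xi\times v$ is therefore at least $w_0/\sqrt2-w_0/4\ge w_0/3$.

The *reference motion* is $R=I$, $v=w$, $\rho_i=\bar\rho/2$. A motion satisfying (13) up to time $T$ is extended by freezing $R$, $v-w$ and $\rho_i$.

### 5.1 The noise threshold

**Definition 1.** The bias is *removable* if some estimator satisfies
$$\lim_{t\to\infty}\sup_{\mathcal C}|\mathbb E\hat v(t)-v_B(t)|=0,\qquad\limsup_{t\to\infty}\sup_{\mathcal C}\mathbb E|\hat v(t)-v_B(t)|^2<\infty .$$

Randomized estimators may be allowed. Averaging over the randomization preserves the mean and does not increase the mean-square error.

For $r\ge1$ and $q\ge0$, with $r/0=\infty$, define
$$\tau_*=\min\big\{r^{3/5},\ \max\{1,\sqrt{r/q}\}\big\},\qquad\gamma_c=\tau_*/r^2 .$$

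**Theorem 2.** *In the Gaussian model, let $n\ge3$, $r\ge1$, and let (12) hold.*

*(a) If $\gamma\le c\gamma_c$, the bias is removable.*

*(b) If $r\ge C$ and $\gamma\ge C\gamma_c$, the bias is not removable.*

The three regimes are as follows.

| Accelerometer intensity | Threshold $\gamma_c$ |
|---|---|
| $0\le q\le r^{-1/5}$ | $r^{-7/5}$ |
| $r^{-1/5}\le q\le r$ | $q^{-1/2}r^{-3/2}$ |
| $q\ge r$ | $r^{-2}$ |

In particular, the threshold exists even with a perfect accelerometer. In the last regime, observer (4) attains it.

*Proof of (a).* For $q\ge r$, apply Theorem 1 with zero initial estimates. Suppose $q<r$, and put $\tau=\tau_*$. Since $\gamma\le\tau/r^2$ and $\tau^5\le r^3$,
$$1+q\tau+\gamma\tau^3\le3r/\tau. \tag{14}$$
Divide time into blocks of length $\Theta\in[\Lambda/\gamma_c,2\Lambda/\gamma_c]$, where $\Theta$ is a multiple of $\tau$. We will choose the constant $\Lambda$ large and then $c$ small, so that $\gamma\Theta\le1$.

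*Step 1: a well-conditioned equation on each block.* Use the body frame at the start $t_0$ of the block as the inertial frame. Let $\langle\cdot,\cdot\rangle$ be the time-averaged $L^2$ product on the block. Then
$$v=\xi_*+U,\qquad U(t)=\int_{t_0}^tRa\,ds,\qquad\xi_*(t)=v_B(t_0)+(t-t_0)g_B(t_0).$$
The unknown $\xi_*$ lies in the six-dimensional space of affine functions.

Cut the block into intervals $J=[t_J,t_J+\tau]$. Write $v=\ell+v_h$, where $\ell$ interpolates $v$ linearly between their endpoints. Both parts are bounded, and on $J$,
$$v_h(t)=\int_J\Big(\mathbf 1_{s\le t}-\frac{t-t_J}\tau\Big)R(s)a(s)\,ds. \tag{15}$$
Gravity drops out because the kernel has integral zero. Let $\Pi$ be the orthogonal projection onto functions that are polynomials of degree at most two on each $J$.

An affine $\xi$ varies by at most $C\|\xi\|/\Theta$ on a window of length $\delta$. Also, $\xi\times\ell$ lies in the range of $\Pi$. For large $\Theta$, (2) and (3) therefore give
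$$c\|\xi\|^2\le\langle\xi\times v,\bar F\xi\rangle\le\langle\xi\times v_h,\bar F\xi\rangle+\bar v\|\xi\|\,\|\Pi\bar F\xi\| .$$
By Young's inequality, there is a constant $C_2$ such that
$$z_\xi:=\xi\times v_h+C_2\Pi\bar F\xi\quad\text{satisfies}\quad\langle z_\xi,\bar F\xi\rangle\ge c\|\xi\|^2 .$$

Define an operator $W$ and a vector $W_0$ on the affine functions by
$$\langle\xi',W\xi\rangle=\langle z_{\xi'},\bar F\xi\rangle,\qquad\langle\xi',W_0\rangle=\langle z_{\xi'},\bar FU\rangle .$$
Since $\bar Fv=0$, we have $W\xi_*+W_0=0$. Since $W$ is bounded and coercive, $\|I-\varepsilon W\|\le1-2c_2$ for some constants $\varepsilon,c_2>0$.

*Step 2: unbiased coefficients.* The data can be split into any fixed number $m$ of independent copies, each with $m$ times the noise covariance. To do so, draw independent replicas $M^1,\dots,M^m$ of the noise, and add $\sqrt m(M^j-m^{-1}\sum_lM^l)$ to the data to form copy $j$.

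From one copy, solve $d\hat R=\hat R\,d\Omega^\times$ with $\hat R(t_0)=I$. Then $\mathbb E\hat R=R$ and $\mathbb E\|\hat R-R\|^2\le C\gamma(t-t_0)$.

In the formulas for $W$ and $W_0$, replace every occurrence of $R$, $a\,dt$ and $F\,dt$ by $\hat R$, $dA$ and $dY$. Use a separate copy for each occurrence. The resulting $\hat W,\hat W_0$ are unbiased, and their second moments are bounded uniformly over $\mathcal C$.

We need a sharper bound for $\hat W$. Fix unit $\xi,\xi'$ and put $z=z_{\xi'}$. Its estimate decomposes as
$$\hat z-z=\beta+\sum_Jn_J,\qquad\mathbb E|\beta(t)|^2\le C\gamma\Theta,\qquad\mathbb E|n_J(t)|^2\le Cr/\tau, \tag{16}$$
where the $n_J$ are uncorrelated and supported on their respective intervals. The two terms of $z$ contribute as follows.

- Given the past at $t_J$, the estimate of (15) has mean $\hat R(t_J)R(t_J)^\top v_h$. Its difference from $v_h$ goes into $\beta$. The centered part has mean square at most $C(q\tau+\gamma\tau^3)$, which is at most $Cr/\tau$ by (14).
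- In the estimate of $\Pi\bar F\xi'$, the rotation errors multiplying $F\,dt$ go into $\beta$. The kernel of $\Pi$ is bounded by $C/\tau$, so the $dM_F$ integral has mean square at most $Cr/\tau$.

By (16), for deterministic $\psi$,
$$\mathbb E\|\hat z\|^2\le Cr/\tau,\qquad\mathbb E\langle\hat z-z,\psi\rangle^2\le C(\gamma\Theta+r/\Theta)\|\psi\|^2 .$$
The entry $\langle\xi',(\hat W-W)\xi\rangle$ equals
$$\langle\hat z-z,\bar F\xi\rangle+\langle\hat z,(\hat R_1F\hat R_2^\top-\bar F)\xi\rangle+\frac1\Theta\int\hat z^\top\hat R_1\,dM_F\,\hat R_2^\top\xi .$$
By independence, these terms have mean squares at most $C(\gamma\Theta+r/\Theta)$, $C\gamma\Theta$ and $Cr^2/(\tau\Theta)$. Hence
$$\mathbb E\|\hat W-W\|^2\le C(\gamma\Theta+1/\Lambda). \tag{17}$$

*Step 3: the recursion.* Starting from the incoming estimate of $\xi_*$, perform $m_0$ steps
$$\hat\xi\leftarrow\hat\xi-\varepsilon(\hat W\hat\xi+\hat W_0),$$
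each with fresh copies. Then propagate to the end of the block by $\hat v=\hat R^\top(\hat\xi+\hat U)$ and $\hat g=\hat R^\top\,d\hat\xi/dt$, again with fresh copies.

In the coordinates $(v_B,\Theta g_B)$, the errors at successive block ends satisfy
$$E_{j+1}=L_jE_j+\epsilon_j .$$
The pair $(L_j,\epsilon_j)$ is independent of $E_j$, and $\epsilon_j$ is centered with uniformly bounded variance. When (17) and $\gamma\Theta$ are small enough,
$$\mathbb E\|L_j\|^2\le C_3(1-c_2)^{2m_0},$$
with $C_3$ absolute.

Choose $m_0$ so that this bound is at most $1/4$. This fixes the number of copies. Then choose $\Lambda$, and finally $c$. The bias now decays geometrically and the mean-square error is bounded. The propagation formulas preserve both properties between block ends. ∎

*Proof of (b).* An estimator can add noise to its own gyroscope data. It is therefore enough to treat $\gamma=C_0\gamma_c$, with $C_0\ge1$ a large constant. We take $r$ large enough that $\gamma\le r$.

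Suppose that $\hat v$ removes the bias. We first construct exciting motions whose data resemble those of a scene at infinity. We then show that unbiasedness forces $\hat v$ to be large on such data.

*Step 1: random admissible motions.* Let $\tau$ be a multiple of $\delta$ in $[C_4\tau_*,2C_4\tau_*]$, with $C_4$ a large constant. Let $T$ be a large multiple of $\delta$. Follow the reference motion until $T-\Delta$, where $\Delta=2L\tau$. Divide the remaining window into $L$ blocks of length $2\tau$.

Put $u_0=0$, and draw independent labels $u_1,\dots,u_L$ uniformly from $\{\pm8w_0\}^2\times\{0\}$. On block $j$, define the offset
$$u=u_{j-1}+\varphi u_j\ \text{ on the first half},\qquad u=(1-\varphi)u_{j-1}+u_j\ \text{ on the second}.$$
Here $\varphi=(1-\cos(\pi s/\tau))/2$, and $s$ is the time since the start of that half. The function $|\dot u|$ does not depend on the labels.

We realize the offset in one of two ways.

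- **Case A: $\tau_*<r^{3/5}$.** Take $R=I$ and $v=w+u$.
- **Case B: $\tau_*=r^{3/5}$.** Let $R$ be the smallest rotation taking $e_3$ to $(g-\dot u)/|g-\dot u|$, and set $a=\dot w-|g-\dot u|e_3$.

In case B the accelerometer signal does not depend on the labels. Moreover,
$$\dot v=\dot u+R\dot w,\qquad\|R-I\|\le C/\tau,\qquad|\omega|\le C/\tau^2 .$$
About the midpoint of each half-block, $R$ is even and $\dot w$ is odd. So $(R-I)\dot w$ has integral zero over each half-block. Integration by parts then gives $v=w+u+O(1/\tau)$, with a remainder that vanishes at the ends of each half-block.

For $j\ge2$, we have $\mathbb E\,uu^\top=s_0(t)\operatorname{diag}(1,1,0)$ with $s_0\ge64w_0^2$. Choose
$$\rho_i=\frac{\bar\rho}2\Big(1-\frac{u^\top w}{s_0}\Big)\in\Big[\frac{\bar\rho}4,\frac{3\bar\rho}4\Big].$$
This choice gives
$$\mathbb E[\rho_i(w+u)]=0. \tag{18}$$
On the first block take $\rho_i=\bar\rho/2$. For $C_4$ large, all these motions satisfy (13) with room to spare.

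*Step 2: comparison with zero flow.* Let $P$ be the law of the data, averaged over the labels. Let $P_0$ be the Gaussian law with the same past, but with signals $(\omega,a,f_i)=(0,a_0,0)$ on the window. Here $a_0$ is the average of $a$ over the labels.

On block $j$, let $h_j(u_{j-1},u_j)\in L^2$ be the difference between a motion's signals and those of $P_0$, divided by the noise standard deviations. The flows contribute at most $C\tau/r$ to $\|h_j\|^2$. The inertial signals contribute at most $C/(q\tau)$ in case A and $C/(\gamma\tau^3)$ in case B. Both are at most $C\tau/r$. Thus, for large $r$,
$$\|h_j\|\le D\le1,\qquad D^2=C\tau/r .$$

For $j\ge2$, the average of $h_j$ over the labels has norm at most $CD^2$. Indeed, $\omega$ and $a-a_0$ average to zero. By (18), the mean flow is zero in case A and $O(1/\tau)$ in case B. In case B its squared normalized norm is at most $C/(\tau r)\le CD^4$, because $\tau^3\ge r$.

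Factor $dP/dP_0=\prod_j\lambda_j$ into conditional likelihood ratios. Under $P_0$, the block noises $B_j$ are independent standard white noises. Each $\lambda_j$ is an average of
$$\exp\big(\langle h_j,B_j\rangle-\|h_j\|^2/2\big),$$
with $u_j$ uniform and $u_{j-1}$ distributed according to its posterior given the earlier blocks.

Put $G_j=1+D^{-1}\max|\langle h_j,B_j\rangle|$, the maximum being over the labels. These variables are independent and have bounded moments. For $j\ge2$, the ratios of the posterior probabilities of $u_{j-1}$ are at most $e^{2DG_{j-1}}$. That posterior is therefore within $CDG_{j-1}$ of uniform. Hence the conditional mean $\bar h_j$ of $h_j$ satisfies $\|\bar h_j\|\le CD^2G_{j-1}$.

Conditionally on the earlier blocks, Taylor expansion gives $\lambda_j=1+\langle\bar h_j,B_j\rangle+O(D^2)$ in $L^4$. Jensen's inequality bounds every fixed negative moment of $\lambda_j$. The identity
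$$\lambda^{-2}=1-2(\lambda-1)+(\lambda-1)^2(1+2\lambda)\lambda^{-2}$$
then gives
$$m_j:=\mathbb E_0[\lambda_j^{-2}\mid\text{earlier blocks}]\le1+CD^4G_{j-1}^2\quad(j\ge2),\qquad m_1\le C .$$
The product $\prod_j(\lambda_j^{-2}/m_j)$ has mean one. By Cauchy–Schwarz,
$$\mathbb E_0\frac{dP_0}{dP}\le\Big(\mathbb E_0\prod_jm_j\Big)^{1/2}\le Ce^{CLD^4}\le Ce^{C\gamma_c\Delta}.$$
Since $P$ is a mixture of admissible motions, a second application of Cauchy–Schwarz gives
$$\limsup_{T\to\infty}\mathbb E_0|\hat v(T)|\le Ke^{C\gamma_c\Delta}. \tag{19}$$
Here $K$ depends on the estimator but not on $L$, and $C$ does not depend on $C_0$.

*Step 3: analytic continuation.* Fix $L$ and one motion $(\omega^\circ,a^\circ,\rho_i^\circ)$ from Step 1. On the window, set
$$\omega=\lambda\omega^\circ+\beta e_1,\qquad a=a_0+\lambda(a^\circ-a_0),\qquad\rho_i=\lambda\rho_i^\circ .$$
By (1), the velocity $v_B$ and the flows are entire functions of $(\lambda,\beta)\in\mathbb C^2$. By periodicity, they do not depend on $T$ when time is measured from the start of the window. For real parameters near $(1,0)$, the motion satisfies (13).

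Let $h$ be the normalized difference between these signals and those at $(1,0)$. If $q=0$ we are in case B, and $h$ has no accelerometer component. Under the law at $(1,0)$, with white noise $B$, put
$$\mathcal L_h=\exp\big(\langle h,B\rangle-\tfrac12\langle h,h\rangle\big),$$
using the complex bilinear product. Then
$$\mathbb E|\mathcal L_h|^2=e^{\|h\|^2},\qquad|\mathcal L_h|=\mathcal L_{\operatorname{Re}h}\,e^{\|\operatorname{Im}h\|^2/2}. \tag{20}$$

The functions $\mathbb E[\hat v(T)\mathcal L_h]-v_B(T)$ are therefore entire and locally bounded, uniformly for large $T$. At real parameters near $(1,0)$ they equal the bias, so they tend to zero. By Montel's theorem and the identity theorem, they tend to zero on all of $\mathbb C^2$.

Evaluate at $\lambda=0$ and $\beta=\mathrm i\theta$, where $\theta=\gamma/5$. The real parts of the signals are those of $P_0$, and
$$\|\operatorname{Im}h\|^2\le\theta^2\Delta(3/\gamma+2/r)\le\theta\Delta .$$
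By (19) and (20), the continued velocity satisfies
$$|v_B(T)|\le K\exp\big(\theta\Delta/2+C\gamma_c\Delta\big). \tag{21}$$

On the other hand, the row vector $l=(0,1,\mathrm i)$ satisfies $l\,e_1^\times=\mathrm il$. Solving (1) gives
$$l\,v_B(T)=e^{\theta\Delta}\Big(l\,w(0)+\mathrm ig_0\Delta+\int_0^\Delta e^{-\theta s}\,l\,a_0(s)\,ds\Big).$$
The integral is bounded independently of $L$. Thus $|v_B(T)|\ge e^{\theta\Delta}$ for large $L$. This contradicts (21) once $C_0>10C$. ∎

### 5.2 Accuracy and constraint weighting

Define the risk of an estimator by
$$\mathcal R(\hat v)=\limsup_{t\to\infty}\sup_{\mathcal C}\mathbb E|\hat v(t)-v_B(t)|^2 .$$

Call an estimator *sign-blind at period $h$* if it uses the rotation-compensated flows only through their averages over successive intervals of length $h$, and is unchanged when any one of these samples changes sign. This includes every rule that uses the flow only through the individual sampled matrices $\nu_i\nu_i^\top$. In particular, it includes the sampled observer of [6] with any per-feature weights or covariance corrections computed from those matrices.

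**Theorem 3.** *In the Gaussian model, let $n\ge3$, $0<q,r\le c$, and let (12) hold.*

*(a) Suppose $\gamma\le\max\{q,r\}$, and put $\mathcal R_*=q+\sqrt{qr}+\gamma^{1/4}r^{3/4}$. Every estimator has risk at least $c\mathcal R_*$. Observer (4), with*
$$k=\min\big\{1,\ \max\{(q/r)^{1/2},(\gamma/r)^{1/4}\}\big\},$$
*has risk at most $C\mathcal R_*$.*

*(b) Suppose $\gamma=0$ and $h\le nr$. Every estimator that is sign-blind at period $h$ has risk at least $c\min\{1,\sqrt{qnr^2/h}\}$.*

Thus, as the frame rate grows at fixed noise intensities, sign-blind estimators have an error floor that does not depend on how small those intensities are.

*Proof.* The upper bound follows by substituting $k$ in Theorem 1(b).

For the lower bounds we use the two-point inequality [18, Ch. 2]. If two data laws have Kullback–Leibler divergence at most $1/2$, and their targets are a distance $d$ apart, then every estimator has mean-square error at least $d^2/8$ under one of them. Here the divergence is half the squared $L^2$ norm of the normalized signal difference.

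Perturb the reference motion on $[T-\tau,T]$, using a linear ramp $\varphi$ from zero to one. Each perturbation below satisfies (13) when $\varepsilon$ is a small constant.

1. Take $\tau=1$. Multiply $v$, and divide $\rho_i$, by $1+\varepsilon\sqrt q\,\varphi$. The flows are unchanged and the divergence is at most $C\varepsilon^2$. Since $|w|\ge c$, we have $d^2\ge c\varepsilon^2q$.

2. If $q\le r$, take $\tau=\sqrt{r/q}$ and $v=w+d\varphi e_1$, with $d=\varepsilon(qr)^{1/4}$. The divergence is at most $Cd^2(1/(q\tau)+\tau/r)\le C\varepsilon^2$.

3. If $0<\gamma\le r$, take $\tau=C_5(r/\gamma)^{1/4}$. Keep $a$ unchanged and set $R=\exp(\vartheta\varphi e_1^\times)$, with $\vartheta=\varepsilon\sqrt{\gamma\tau}$. Integration by parts gives $v_B-w=\int(g-Rg)+O(\vartheta)$. For $C_5$ large, $d\ge c\vartheta\tau$, so $d^2\ge c\varepsilon^2\gamma^{1/4}r^{3/4}$. The divergence is at most $C\vartheta^2(1/(\gamma\tau)+\tau^3/r)\le C\varepsilon^2$.

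When the hypothesis of item 2 or 3 fails, the corresponding term of $\mathcal R_*$ is at most $q$. This proves (a).

For (b), a normalized flow sample has law $\mathcal N(\theta,I_2)$, with $|\theta|^2\le Ch/(nr)\le C$. Randomizing its sign does not affect the estimator. The randomized sample has density $p_\theta(z)=e^{-|\theta|^2/2}\cosh(\theta^\top z)$ relative to the standard Gaussian.

Under that Gaussian, $\mathbb E\,p_\theta p_{\theta'}=\cosh(\theta^\top\theta')$. The chi-squared divergence between two such laws is therefore at most
$$e^{|\theta|^2/2}\sum_{j\ge1}\frac{\|\theta^{\otimes2j}-\theta'^{\otimes2j}\|^2}{(2j)!}\le C\frac h{nr}|\theta-\theta'|^2 .$$
This also bounds the Kullback–Leibler divergence. Summing over the samples replaces $r$ by $r_h=nr^2/h$ in the divergence bound of item 2.

If $q\le r_h$, use that perturbation with $\tau=\sqrt{r_h/q}$ and $d=\varepsilon\min\{1,(qr_h)^{1/4}\}$. Otherwise use item 1. ∎

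## 6. State-affine systems with implicit outputs

The mechanism behind (4) applies beyond optical flow. Consider
$$\dot\xi=A(u)\xi+b(u),\qquad0=H(u)\xi+d(u), \tag{22}$$
where $A,b,H,d$ are affine in a deterministic signal $u$. We observe $dU=u\,dt+dM$, where $M$ is a martingale with $d\langle M\rangle\preceq\sigma^2I\,dt$. Examples include pseudolinear bearing constraints with additive errors, and optical-flow VIO on a fixed pixel grid with an unknown constant accelerometer bias.

Fix a window length $T$ and a compact set $\mathcal U$ of continuous signals on $[0,T]$. Assume that (22) has exactly one solution $\xi_u$ for each $u\in\mathcal U$. This is the observability hypothesis. Assume also that the true signal on $[jT,(j+1)T]$ is a translate of some $u_j\in\mathcal U$.

Let $\xi(s;u,z)$ solve the differential equation from $z$. For a matrix gain $K\in L^2[0,T]$, define the correction map
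$$\mathcal T_K(u,z)=\xi(T;u,z)-\int_0^TK(s)\big(H(u)\xi(s;u,z)+d(u)\big)ds .$$
It is affine in $z$ and maps $\xi_u(0)$ to $\xi_u(T)$. Put
$$V(u)=\inf\big\{\|\partial_u\mathcal T_K(u,\xi_u(0))\|_{\rm HS}^2:\ \partial_z\mathcal T_K(u,\cdot)=0\big\},$$
where the Hilbert–Schmidt norm is taken on $L^2$.

The quantity $\sigma^2V(u)$ is the least mean-square error of a linear unbiased estimator of $\xi(T)$ from one window, in the white-noise model linearized at the truth. Indeed, the error functional of such an estimator vanishes on the kernel of the linearized constraints. It is therefore a limit of integrals of those constraints against gains $K$. Observability lets us adjust these gains so that $\partial_z\mathcal T_K=0$ exactly.

**Theorem 4.** *Under these assumptions, let $\bar V\ge V$ be continuous on $\mathcal U$, and let $\varepsilon\in(0,1)$. There is a finite-dimensional observer, with estimates $\hat\xi_j$ of $\xi(jT)$, that has the following properties from every initial estimate.*

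*(a) For every $\sigma$,*
$$|\mathbb E\hat\xi_j-\xi(jT)|\le\varepsilon^j|\hat\xi_0-\xi(0)| .$$

*(b) For all sufficiently small $\sigma$,*
$$\limsup_{j\to\infty}\Big(\mathbb E|\hat\xi_{j+1}-\xi((j+1)T)|^2-\sigma^2\bar V(u_j)\Big)\le\varepsilon\sigma^2 .$$

*Proof.* By observability, $\xi_u(0)$ is continuous in $u$. Fix a small $\varepsilon'\le\varepsilon$. At each $u\in\mathcal U$, some gain that is polynomial in $s$ satisfies
$$\|\partial_z\mathcal T_K\|<\varepsilon',\qquad\|\partial_u\mathcal T_K\|_{\rm HS}<\sqrt{\bar V(u)}+\varepsilon'. \tag{23}$$
These conditions are open in $(u,K)$ and convex in $K$. A partition of unity gives a gain $K(u;s)=\sum_lp_l(u)K_l(s)$, with finitely many polynomial $K_l$, that satisfies (23) throughout $\mathcal U$.

The moments $\int_0^Ts^iu(s)\,ds$ separate the points of $\mathcal U$. By the Stone–Weierstrass theorem, we may replace the $p_l$ by polynomials in finitely many moments while preserving (23).

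Write $\xi(s;u,z)=\Phi(s)z+\phi(s)$. The coefficients of the affine map $\mathcal T_{K(u)}(u,\cdot)$ are polynomials in the terminal values of
$$\Phi,\qquad\phi,\qquad\int K_lH\Phi,\qquad\int K_l(H\phi+d),\qquad\int s^iu .$$
Together with the constant one, these quantities satisfy a linear differential equation with coefficients affine in $u$. By the product rule, so does the vector $\Xi$ of all their monomials up to a fixed degree:
$$\dot\Xi=\Big(\mathcal A_0(s)+\sum_iu^i\mathcal A_i(s)\Big)\Xi .$$
Its initial value is known. For a large enough degree, the coefficients of the correction map are linear in $\Xi(T)$.

On each window, the observer restarts from that initial value and integrates
$$d\hat\Xi=\mathcal A_0\hat\Xi\,ds+\sum_i\mathcal A_i\hat\Xi\,dU^i .$$
It reads an affine map $\hat{\mathcal T}_j$ from $\hat\Xi(T)$ and sets $\hat\xi_{j+1}=\hat{\mathcal T}_j(\hat\xi_j)$.

Given the past at $jT$, the mean of $\hat\Xi$ is exactly $\Xi$. Hence
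$$\mathbb E\hat\xi_{j+1}=\mathcal T_{K(u_j)}(u_j,\mathbb E\hat\xi_j),$$
and (23) proves (a).

For $\sigma\le1$, two iterations of variation of constants give
$$\hat\Xi(T)=\Xi(T)+\partial_u\Xi(T)[dM]+O(\sigma^2)$$
in conditional $L^2$, uniformly on $\mathcal U$. At the true state, the derivative of $K(u)$ multiplies a zero residual, so it does not contribute. The root-mean-square errors $E_j$ therefore satisfy
$$E_{j+1}\le(\varepsilon'+C\sigma)E_j+\sigma\Big(\sqrt{\bar V(u_j)}+\varepsilon'\Big)+C\sigma^2 ,$$
where $C$ depends on the observer. Choosing $\varepsilon'$ small in terms of $\varepsilon$ and $\max\bar V$, and then requiring $C\sigma\le\varepsilon'$, proves (b). ∎

When $V$ is continuous we may take $\bar V=V$. Global convergence and removal of the bias then cost arbitrarily little first-order variance, compared with the best window estimator linearized at the true trajectory. The dimension supplied by this proof may be large.

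## 7. Conclusions

For bounded, persistently exciting motion and martingale sensor errors, the scale bias of optical-flow odometry can be removed exactly without losing global convergence. Nine states suffice, and the noise covariance need not be known. Keeping the mean-square error bounded requires a sufficiently accurate gyroscope. For Gaussian noise with large flow intensity, Theorem 2 determines the required accuracy up to constants, over all estimators.

The results assume known viewing directions and motion that does not depend on the noise. They do not cover gyroscope bias or errors with long memory, such as the sinusoidal perturbations simulated in [6]. The constants have not been optimized, and no numerical study is reported.
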